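# WJ-SGD: Stable Gradient Reweighting at Vanishing Cost under Individualized Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Individualized differential privacy* (IDP) lets each data owner choose a privacy budget. The resulting utility imbalance can be reduced by reweighting the gradients in each batch. The privacy theorem of INO-SGD (Tian et al., 2026) shows that one family of weights costs no privacy: monotone functions of a datum's distance from the low-loss end of the batch. However, even a soft selection of the highest losses falls outside this family and doubles the noise under sensitivity calibration. We remove both the ordering and the monotonicity assumptions. Our algorithm, WJ-SGD, perturbs the weights themselves and applies to any weights that are stable in Euclidean norm. It is unbiased, keeps the Rényi accountant of unweighted training, and contains INO-SGD as its zero-overhead case. For smooth rank and quantile weights, its relative noise overhead vanishes as the batch and the model grow. We prove that this overhead is optimal up to a constant among Gaussian mechanisms with arbitrary data-dependent covariance. We also construct a non-Gaussian mechanism for all Rényi orders at once, whose noise is optimal among all unbiased mechanisms up to the fourth root of a logarithm.

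## 1 Introduction

Models trained on personal data can reveal that data. *Differentially private stochastic gradient descent* (DP-SGD) (Abadi et al., 2016) limits this risk by clipping gradients and adding Gaussian noise to their sum. When owners ask for different levels of protection, *individualized DP-SGD* (IDP-SGD) (Boenisch et al., 2023) gives each owner a separate sampling rate or clipping threshold.

Tian et al. (2026) observed that IDP-SGD serves the more private owners poorly. They proposed INO-SGD, which down-weights the low-loss data in each batch. Their main theorem states that **INO-SGD has the privacy guarantee of IDP-SGD at the same noise scale**. The proof relies on a cancellation: whatever weight a new datum passes to the others is deducted from its own. This cancellation generally fails for weights based on loss quantiles, on membership among the highest losses, or on agreement between gradients.

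We therefore ask: **(I) Which weights can be used at essentially the privacy cost of IDP-SGD?** Take unit clipping thresholds, noise scale $\sigma$, Rényi order $\alpha$, batches of at most $\Gamma$ data and $r$ parameters. Suppose that inserting a datum moves the vector of the other weights by at most $\beta$ in Euclidean norm. Sensitivity calibration can require noise of about $\sigma(1+\beta\sqrt\Gamma)$. Natural rules have $\beta\asymp\Gamma^{-1/2}$, so they lose a constant factor however large the batch is. In Sec. 3.2 we propose ***weight-jittered SGD* (WJ-SGD)**, whose noise is at most
$$\sigma\big(1+6\beta\sqrt K\big),\qquad K=\alpha-1+\Gamma/r+\sigma\min\{1,(\beta^2\sigma)^{1/3}\}.$$
Here the batch size enters only through $\Gamma/r$.

The next question is: **(II) Is the remaining overhead necessary?** In Sec. 3.3 we show that **all three terms of $K$ are necessary for Gaussian noise of any shape**. Non-Gaussian noise can remove the dependence on $\alpha$, but no unbiased mechanism can remove the dependence on $\beta^2\sigma$ or $\beta^2\Gamma/r$. Sec. 4 evaluates the calibration numerically.

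## 2 Background and Related Works

### 2.1 Individualized Rényi Differential Privacy

Owner $n$ has sampling rate $q_n$, clipping threshold $C_n$ and an integer Rényi order $\alpha_n\ge2$. For a datum $d$ with owner $o(d)$, write $C_d=C_{o(d)}$. Given the current parameters, $d$ has a clipped gradient $g_d\in\mathbb R^r$ with $\|g_d\|\le C_d$. The *mass* of a batch is $\Gamma(B)=\sum_{i\in B}C_i$, and $B+d$ means $B\cup\{d\}$ with $d\notin B$. We write $\mathfrak D_j$ for the Rényi divergence of order $j$, so $\mathfrak D_1$ is the KL divergence.

**Definition 2.1 (IRDP).** An algorithm satisfies $(\boldsymbol\alpha,\bar{\boldsymbol\epsilon})$-*individualized Rényi DP* if, on any two datasets that differ by the presence of $d$, its output laws have $\mathfrak D_{\alpha_{o(d)}}$ at most $\bar\epsilon_{o(d)}$ in both directions.

For $T$ iterations of IDP-SGD with noise $\mathcal N(0,\sigma^2I)$, the exact Rényi accountant (Mironov et al., 2019; Zhu & Wang, 2019) gives
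$$\bar\epsilon^\star_n=\frac{T}{\alpha_n-1}\log\sum_{j=0}^{\alpha_n}\binom{\alpha_n}{j}(1-q_n)^{\alpha_n-j}q_n^j\,e^{j(j-1)C_n^2/(2\sigma^2)}.\tag{1}$$
Tian et al. (2026) use the closed form $2T\alpha_nq_n^2C_n^2/\sigma^2$. This is the upper bound on (1) that Mironov et al. (2019) prove for a restricted parameter range. We work with (1) itself, so none of our gain comes from slack in that bound.

### 2.2 INO-SGD and Relevance to This Work

A *weighting rule* $\rho$ assigns a weight $\rho_i(B)\in[0,1]$ to each $i\in B$. It may depend on earlier iterates. Put
$$F(B)=\sum_{i\in B}\rho_i(B)g_i,\qquad \Delta_i=\rho_i(B+d)-\rho_i(B)\quad(i\in B).$$
Sort $B$ by descending loss, breaking ties by a fixed order on data. Give the data consecutive intervals $I_i\subseteq[0,\Gamma(B)]$ of lengths $C_i$. INO-SGD uses $\rho_i=C_i^{-1}\int_{I_i}f(\Gamma(B)-x)\,dx$ for a non-decreasing $f$ with values in $[0,1]$.

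**Theorem 2.2 (Privacy of INO-SGD; Tian et al., 2026, Thms. 3.3 and 3.4 and their proofs).** *These weights, with any per-datum score in place of the loss, satisfy*
$$C_d\,\rho_d(B+d)+\sum_{i\in B}C_i|\Delta_i|\le C_d.\tag{2}$$
*Hence $\|F(B+d)-F(B)\|\le C_d$, and training with $F(B)+\mathcal N(0,\sigma^2I)$ has the guarantee of IDP-SGD.*

If $d$ has full weight and all other gradients vanish, a step of INO-SGD is an ordinary sampled Gaussian mechanism. The room for improvement therefore lies in the hypothesis on the weights.

## 3 Methodology

### 3.1 Reweighting beyond the Telescoping Condition

Consider unit thresholds and the *soft top-$\gamma$ rule* $\rho_i=\int_{I_i}(1-x/\gamma)_+\,dx$, with $\gamma\ge1$. Every batch of at least $\gamma$ data has total weight $\gamma/2$. Let all its gradients equal $-u$ for a unit vector $u$, and insert a highest-loss datum with gradient $u$. Then $F$ moves by $2-1/\gamma$, so **isotropic noise must almost double**. Yet no existing weight moves by more than $1/\gamma$. The following definition measures this kind of change.

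**Definition 3.1 (Stable and admissible rules).** A rule is *$\beta$-stable* if $\sum_{i\in B}C_i\Delta_i^2\le\beta^2C_d^2$ for all $B,d$. It is *$\beta$-admissible* if, for all $B,d$, there is a decomposition $\Delta_i=t_i+v_i$ with
$$C_d\,\rho_d(B+d)+\sum_{i\in B}C_i|t_i|\le C_d,\qquad\sum_{i\in B}C_iv_i^2\le\beta^2C_d^2.\tag{3}$$

Every $\beta$-stable rule is $\beta$-admissible (take $t=0$). Every rule of Thm. 2.2 is $0$-admissible (take $v=0$).

**Proposition 3.2.** *Let all functions below take values in $[0,1]$. Fix a public $\Gamma_0>0$, such as the typical batch mass, and let $\bar\Gamma=\max\{\Gamma(B),\Gamma_0\}$.*

*(a) **Ranks.** For absolutely continuous $f$ on $[0,\infty)$, averaging $f(x)$ or $f(\Gamma(B)-x)$ over $I_i$ gives a $\|f'\|_{L^2}$-stable rule.*

*(b) **Quantiles.** For $L$-Lipschitz $f$, averaging $f(x/\bar\Gamma)$ over $I_i$ gives an $L/\sqrt{\Gamma_0}$-stable rule.*

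*(c) **Pairwise scores.** For any function $\phi$ of two data and any $L$-Lipschitz functions $f_i$, the rule $\rho_i=f_i\big(\sum_{l\in B}C_l\phi(i,l)/\bar\Gamma\big)$ is $L/\sqrt{\Gamma_0}$-stable.*

The proof is in App. A.1. No monotonicity is assumed, and (c) needs no order. For example, (c) can down-weight gradients aligned with the dominant direction of the batch. The soft top-$\gamma$ rule has $\beta=\gamma^{-1/2}$.

**Limits of existing approaches.** Earlier treatments of data-dependent weights fall into three categories.

1. **Summing absolute changes.** Tian et al. (2026), Kong et al. (2025) and Brown et al. (2023) control the change of the coefficients in $\ell_1$. The example above shows that, with isotropic noise, the resulting loss can be real.
2. **Privatizing ranks or group statistics.** Cohen et al. (2023) and Imola et al. (2025) perturb ranks, and Cairney-Leeming et al. (2026) release noisy group losses. These methods need an order or a group structure.
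3. **Perturbing each datum's score.** The concentrated-DP filter of FriendlyCore (Tsfadia et al., 2022) is the closest precedent, and we borrow its idea of independent noise per datum. Applied to weights with unit thresholds, it would add noise of scale at least $\beta\sigma$, truncate, and compose with a private sum. Truncation biases the weights and erases them when $\beta\sigma\gg1$. We do not truncate, and our condition on $\sigma$ is only $\beta^2\sigma\ll1$.

### 3.2 The WJ-SGD Algorithm

The change $\sum_iv_ig_i$ can be long only in directions shared by many gradients. **Independent noise on the weights accumulates in those same directions.** For parameters $\kappa,\hat\sigma>0$, we release
$$M(B)=\sum_{i\in B}\Big(\rho_i(B)+\frac{\hat\sigma\,\xi_i}{\sqrt{\kappa C_i}}\Big)g_i+\hat\sigma Z,\tag{4}$$
where the $\xi_i\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I)$ are independent.

> **Algorithm 1: WJ-SGD.** For $t=1,\dots,T$:
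> 1. Form $B_t$ by including each datum $d$ independently with probability $q_{o(d)}$.
> 2. Compute the clipped gradients and the weights at $\theta_{t-1}$.
> 3. Set $\theta_t=\theta_{t-1}-\eta\,M(B_t)/b$, with a public step size $\eta$ and a public normalizer $b$.

The only extra work is one scalar Gaussian per datum. The output (4) has mean $F(B)$ and covariance
$$\Sigma_B=\hat\sigma^2\Big(I+\frac1\kappa\sum_{i\in B}\frac{g_ig_i^\top}{C_i}\Big),\qquad\operatorname{tr}\Sigma_B\le\hat\sigma^2\Big(r+\frac{\Gamma(B)}\kappa\Big).\tag{5}$$
Noise shaped by an empirical second moment also appears in private mean estimation (Brown et al., 2021) and sketching (Lev et al., 2025). As in those works, the covariance itself leaks information and must be accounted for.

### 3.3 Theoretical Analysis of WJ-SGD

**Definition 3.3.** A mechanism $M$ on batches *matches scale $\sigma$* if, for all $B,d$ and all real $1\le j\le\alpha_{o(d)}$, the divergence $\mathfrak D_j$ between $M(B)$ and $M(B+d)$ is at most $jC_d^2/(2\sigma^2)$ in both directions. It is *unbiased* if $\mathbb EM(B)=F(B)$ for all $B$. Its *noise level* $\nu$ at mass $\Gamma$ is given by
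$$\nu^2=\sup_{\Gamma(B)\le\Gamma}\ \tfrac1r\,\mathbb E\|M(B)-F(B)\|^2 .$$

A step of IDP-SGD matches scale $\sigma$ with $\nu=\sigma$. Note that $\nu$ counts all injected noise, including the noise on the weights.

#### 3.3.1 Privacy Guarantee of WJ-SGD

**Theorem 3.4 (Privacy of WJ-SGD).** *Let $\rho$ be $\beta$-admissible and $A=\max_n(\alpha_n-1)C_n$. Choose $\kappa>0$ such that the denominator below is positive, and set*
$$\hat\sigma^2=\sigma^2\,\frac{1+\beta^2(\kappa-A)}{1-A/\kappa-\sigma^2/(2\kappa^2)}.\tag{6}$$
*Then (4) is unbiased and matches scale $\sigma$, and WJ-SGD satisfies $(\boldsymbol\alpha,\bar{\boldsymbol\epsilon}^\star)$-IRDP. Moreover, with*
$$K=A+\Gamma/r+\sigma\min\{1,(\beta^2\sigma)^{1/3}\},$$
*the choice $\kappa=4K+\sqrt K/\beta$ is valid and gives $\nu\le\sigma(1+6\beta\sqrt K)$.*

For $\beta=0$ we read this as $\kappa=\infty$ and $\hat\sigma=\sigma$, which **recovers the guarantee of Thm. 2.2**. Privacy holds for batches of every size, since $\Gamma$ is used only to bound the noise. In the proof (App. A.2 and A.3), the noise on the weights hides $v$. The isotropic noise hides $t$, the new gradient and a rank-one change of covariance.

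**A mechanism for all orders.** The term $A$ arises because a jittered weight is unbounded. Confining the weights to a box inside a log-concave density removes it.

**Theorem 3.5.** *Let $\rho$ be $\beta$-stable with $\beta>0$. Suppose that all datasets have mass at most a public $\Gamma_{\max}\ge C_{\min}:=\min_nC_n$, and let $\Lambda=1+\sqrt{2\log(2\Gamma_{\max}/C_{\min})}$. There is an unbiased mechanism that matches scale $\sigma$ at all orders $j\ge1$ and has*
$$\nu\le\sigma\big(1+3\beta\sqrt{\Lambda\sigma+\Gamma/r}\big).$$
*Used in Algorithm 1, it gives $(\boldsymbol\alpha,\bar{\boldsymbol\epsilon}^\star)$-IRDP for all integer orders simultaneously.*

The proof (App. A.4) derives a criterion for Rényi divergence from the Prékopa–Leindler inequality. The criterion gives the exact Gaussian constant without computing any normalizing constant.

#### 3.3.2 The Remaining Overhead Is Necessary

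**Theorem 3.6 (Lower bounds).** *Take unit thresholds, a common order $\alpha\ge2$, $\sigma\ge1$, $0<\beta\le1$ and an integer $\Gamma\ge\alpha+\sigma$. In every dimension $r$ there is a $\beta$-stable rule such that, for every mechanism matching scale $\sigma$ on batches of at most $\Gamma$ data:*

*(a) If $M(B)=\mathcal N(F(B),\Sigma(B))$ for any covariance function $\Sigma$, then $\nu\ge\sigma(1+\beta\sqrt K/207)$.*

*(b) If $M$ is unbiased and $18\le\sigma\le\alpha$, then $\nu^2\ge\sigma^2\big(1+10^{-5}\beta^2(\sigma+\Gamma/r)\big)-1/r$.*

By (a), **the optimal relative overhead of Gaussian mechanisms is $\Theta(\beta\sqrt K)$, and WJ-SGD attains it**. By (b), when $18\le\sigma\le\alpha=O(\sigma)$, the optimal noise over all unbiased mechanisms is
$$\Theta\big(\sigma(1+\beta\sqrt{\sigma+\Gamma/r})\big).$$
In that regime, as $r\to\infty$, noise $(1+o(1))\sigma$ is achievable for all $\beta$-stable rules if and only if $\beta^2(\sigma+\Gamma/r)\to0$. For larger $\alpha$, Thm. 3.5 with $\Gamma_{\max}=\Gamma$ is within a factor $O(\log^{1/4}\Gamma)$ of optimal.

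The proofs (App. A.5 and A.6) use the principle behind smooth sensitivity (Nissim et al., 2007): a private mechanism can change its noise only slowly as data arrive. It must therefore add noise in a direction before any gradient points there.

## 4 Numerical Illustration

We evaluate (5) and (6) for the soft top-$\gamma$ rule with unit thresholds, $\sigma=3$, $\alpha=16$, $r=10^6$ and $\Gamma=2\gamma$. These are values of the proved bounds. We ran no training experiments.

| $\gamma$ | $\nu/\sigma$, isotropic noise | $\kappa$ | $\nu/\sigma$, WJ-SGD |
|---|---|---|---|
| 1,000 | ≥ 1.999 | 140 | ≤ 1.123 |
| 4,000 | ≥ 1.999 | 260 | ≤ 1.062 |
| 16,000 | ≥ 1.999 | 500 | ≤ 1.031 |

## 5 Conclusion and Discussion

The privacy guarantee of INO-SGD extends from monotone tail weights to all admissible weights, with an overhead that is optimal for Gaussian noise. Since the mechanism is unbiased, the expected update is exactly the one the weighting rule prescribes.

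**Limitations.** Our lower bounds are worst-case over rules and concern one step on a given batch. They do not exclude further gains from bias or from the randomness of sampling. For non-Gaussian mechanisms, the exact rate at which the overhead vanishes remains open. Thm. 3.5 uses an exact centering that we do not claim to compute efficiently. Which of the newly available rules best reduces utility imbalance is an empirical question.

## A Additional Theoretical Results

We use the data processing inequality and the additivity of $\mathfrak D_j$ over products. We also use the Gaussian formula (van Erven & Harremoës, 2014): for $j>1$ and $V_*=jV_0-(j-1)V_1>0$,
$$\mathfrak D_j\big(\mathcal N(m_1,V_1)\,\|\,\mathcal N(m_0,V_0)\big)=\frac{j(m_1-m_0)^2}{2V_*}+\frac1{2(j-1)}\log\frac{V_0^jV_1^{1-j}}{V_*}.\tag{7}$$
The divergence is infinite if $V_*\le0$. The second term is non-negative, being the divergence at equal means. Upper bounds at $j=1$ follow by letting $j\downarrow1$.

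### A.1 Proof of Proposition 3.2

For (a), inserting $d$ shifts the argument of $f$ on each $I_i$ by $0$ or $C_d$. Two applications of Cauchy–Schwarz give
$$\sum_iC_i\Delta_i^2\le\int_0^\infty\big(f(x+C_d)-f(x)\big)^2dx\le C_d^2\int_0^\infty f'^2 .$$

For (b) and (c), an argument $x/\bar\Gamma\in[0,1]$ becomes $(x+a)/(\bar\Gamma+a')$ with $a,a'\in[0,C_d]$. It moves by $|a-a'x/\bar\Gamma|/(\bar\Gamma+a')\le C_d/\bar\Gamma$. Hence $\sum_iC_i\Delta_i^2\le\Gamma(B)L^2C_d^2/\bar\Gamma^2\le L^2C_d^2/\Gamma_0$. ∎

### A.2 From One Batch to Training

The following is the subsampling bound of Steinke (2022). We include his argument for completeness.

**Lemma A.1.** *If $M$ matches scale $\sigma$ for every value of the earlier iterates, then Algorithm 1 satisfies $(\boldsymbol\alpha,\bar{\boldsymbol\epsilon}^\star)$-IRDP.*

*Proof.* Let $q,\alpha$ belong to the differing datum $d$, and let $S$ be the sum in (1). Fix the earlier iterates and the batch $B$ drawn from the common data. Let $P,Q$ be the laws of $M(B),M(B+d)$, and put
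$$L=dQ/dP,\qquad m=1-q+qL,\qquad\tilde m=1-q+q/L.$$
Binomial expansion and Def. 3.3 give $\mathbb E_Pm^\alpha\le S$ and $\mathbb E_P[L\tilde m^\alpha]=\mathbb E_Q\tilde m^\alpha\le S$.

For the reverse direction, set
$$\lambda=\frac{q(2\alpha-1)}{q(2\alpha-1)+3(1-q)},\qquad\Phi(L)=(1-\lambda)m^\alpha+\lambda L\tilde m^\alpha-m^{1-\alpha}.$$
The AM–GM inequality gives $m\ge L^q$ and $\tilde m\ge L^{-q}$. Therefore
$$\frac{m^{\alpha+1}\Phi''(L)}{\alpha(\alpha-1)q^2}=(1-\lambda)m^{2\alpha-1}+\lambda\frac{m^3}{L^3}(m\tilde m)^{\alpha-2}-1\ge(1-\lambda)L^{q(2\alpha-1)}+\lambda L^{-3(1-q)}-1\ge0,$$
where the last step is AM–GM again. Jensen's inequality gives $\mathbb E_P\Phi(L)\ge\Phi(1)=0$, so $\mathbb E_Pm^{1-\alpha}\le S$.

Thus $e^{(\alpha-1)\mathfrak D_\alpha}\le S$ in both directions between $P$ and $(1-q)P+qQ$. This quantity is jointly convex in the two laws, so the bound survives averaging over $B$. Finally, Rényi bounds add under adaptive composition (Mironov, 2017). ∎

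### A.3 Proof of Theorem 3.4

**Privacy.** The case $\beta=0$ is the ordinary Gaussian mechanism, so let $\kappa<\infty$. Fix $B,d$, a decomposition (3), and $1<j\le\alpha_{o(d)}$. Both $M(B)$ and $M(B+d)$ have the form $\sum_{i\in B}W_ig_i+R$, with all $W_i$ and $R$ independent:

- On $B$, $W_i\sim\mathcal N\big(\rho_i(B),\hat\sigma^2/(\kappa C_i)\big)$ and $R\sim\mathcal N(0,\hat\sigma^2I)$.
- On $B+d$, each $W_i$ is shifted by $v_i$. The remainder $R$ has mean $m=\rho_d(B+d)g_d+\sum_it_ig_i$ and covariance $\hat\sigma^2\big(I+g_dg_d^\top/(\kappa C_d)\big)$.

By (3), the vector $W$ contributes at most $j\kappa\beta^2C_d^2/(2\hat\sigma^2)$ in either direction, and $\|m\|\le C_d$.

The covariance of $R$ changes along one axis, by a factor $1+\varepsilon$ with $\varepsilon\le C_d/\kappa$. Put $z=(j-1)\varepsilon\le A/\kappa<1$. In the two directions, the logarithmic term of (7) is
$$\frac{-\log(1-z)-(j-1)\log(1+\varepsilon)}{2(j-1)}\le\frac{j\varepsilon^2}{4(1-z)},\qquad\frac{j\log(1+\varepsilon)-\log(1+j\varepsilon)}{2(j-1)}\le\frac{j\varepsilon^2}4 .$$
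The first bound uses $-\log(1-z)\le z+\frac{z^2}{2(1-z)}$ and $\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$. For the second, the numerator vanishes at $\varepsilon=0$ and has derivative at most $j(j-1)\varepsilon$.

Along every axis and in both directions, $V_*\ge\hat\sigma^2(1-A/\kappa)$. By data processing, each divergence between $M(B)$ and $M(B+d)$ is at most
$$\frac{jC_d^2}2\left(\frac{\kappa\beta^2}{\hat\sigma^2}+\frac{\hat\sigma^{-2}+1/(2\kappa^2)}{1-A/\kappa}\right)=\frac{jC_d^2}{2\sigma^2},$$
where the equality is (6). Lemma A.1 now gives IRDP.

**Noise.** Let $x=\beta\sqrt K$, $\bar x=\min\{1,x\}$ and $\kappa=4K+\sqrt K/\beta$. Then $\beta^2\kappa=x+4x^2$ and $K/\kappa\le\min\{1/4,x\}$. Also $\sigma^2/\kappa^2\le\bar x$:

- If $\beta^2\sigma\ge1$, then $\kappa\ge4\sigma$ and $x\ge1$.
- Otherwise, $\sigma^2/\kappa^2\le\beta^2\sigma^2/K\le(\beta^2\sigma)^{2/3}\le\bar x$.

So the denominator of (6) is at least $1/4$. By (5),
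$$\frac{\nu^2}{\sigma^2}\le(1+\beta^2\kappa)\Big(1+4\Big(\frac{A+\Gamma/r}\kappa+\frac{\sigma^2}{2\kappa^2}\Big)\Big)\le(1+x+4x^2)(1+6\bar x)\le1+7x+34x^2\le(1+6x)^2.\qquad∎$$

### A.4 Proof of Theorem 3.5

Fix $j>1$ and let $\tau=1-1/j$. Call a pair $(U,V)$ of real functions on $\mathbb R^r$ *$\epsilon$-comparable* if
$$U(y+\tau z)-U(y)\le\tau\big(V(y+z)-V(y)+\epsilon\big)\quad\text{for all }y,z.\tag{8}$$

The next lemma is in the spirit of Maurey (1991) and Bobkov & Ledoux (2000), who derive concentration from the Prékopa–Leindler inequality. Gopi et al. (2022) obtain Gaussian privacy constants for Gibbs laws from strong convexity. Our potentials are too flat for that approach, and we use their smoothness instead.

**Lemma A.2.** *Let $P,Q$ have densities $p\propto e^{-U}$ and $q\propto e^{-V}$. If $(U,V)$ is $\epsilon$-comparable, then $\mathfrak D_j(P\|Q)\le\epsilon$.*

*Proof.* The Prékopa–Leindler inequality concerns non-negative measurable functions with $\chi((1-\tau)y+\tau y')\ge\varphi(y)^{1-\tau}\psi(y')^\tau$ for all $y,y'$. It states that $\int\chi\ge(\int\varphi)^{1-\tau}(\int\psi)^\tau$. With $y'=y+z$, condition (8) is exactly this hypothesis for $\chi=e^{\tau\epsilon}p$, $\varphi=p^jq^{1-j}$ and $\psi=q$. The conclusion reads $e^{\tau\epsilon}\ge e^{\tau\mathfrak D_j(P\|Q)}$. ∎

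**Lemma A.3.** *Let $\mathcal K\subset\mathbb R^r\times\mathbb R^m$ be compact and convex, and let $V_a(y)=\operatorname{dist}\big((y,0)+a,\mathcal K\big)^2/(2\hat\sigma^2)$. Then $(V_a,V_{a'})$ is $\epsilon$-comparable with $\epsilon=j\|a-a'\|^2/(2\hat\sigma^2)$.*

*Proof.* Put $\delta=a-a'$. Write $(y,0)+a=k+u$ and $(y+z,0)+a'=k'+v$, where $k,k'$ are the nearest points of $\mathcal K$. Bound $V_a(y+\tau z)$ using the point $(1-\tau)k+\tau k'$, and bound $V_{a'}(y)$ using $k$. This gives
$$\begin{aligned}
&2\hat\sigma^2\big[V_a(y+\tau z)-V_a(y)-\tau V_{a'}(y+z)+\tau V_{a'}(y)\big]\\
&\quad\le\|(1-\tau)u+\tau(v+\delta)\|^2-\|u\|^2-\tau\|v\|^2+\tau\|u-\delta\|^2\\
&\quad=-\tau(1-\tau)\|v-u\|^2+2\tau^2\langle v-u,\delta\rangle+(\tau^2+\tau)\|\delta\|^2 .
\end{aligned}$$
The maximum over $v-u$ is $\frac\tau{1-\tau}\|\delta\|^2=\tau j\|\delta\|^2$. ∎

**The mechanism.** Let $K'=\Lambda\sigma+\Gamma/r$ and $x=\beta\sqrt{K'}$. Set
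$$\hat\sigma=(1+2x)\sigma,\qquad\kappa=(1+2x)K'/x,\qquad\lambda=\hat\sigma/\kappa,\qquad R=1+(\Lambda-1)\lambda .$$
Then $R+\lambda\le1+x$ and $\kappa\beta^2=x+2x^2$, so
$$(R+\lambda)^2+\kappa\beta^2\le\hat\sigma^2/\sigma^2.\tag{9}$$
Define
$$J_B(y,w)=\frac{\|y-\sum_{i\in B}w_ig_i\|^2+\kappa\sum_{i\in B}C_i(w_i-\rho_i(B))^2}{2\hat\sigma^2},\qquad U_B(y)=\min_{w\in[-R,R]^B}J_B(y,w).$$
Draw $Y$ with density proportional to $e^{-U_B}$. Release $M(B)=Y-s_B$, where $s_B=\mathbb EY-F(B)$. This is unbiased by construction.

**Step 1: the centering is small.** Let $W(y)$ be the minimizer and $p(y)=(y-\sum_iW_ig_i)/\hat\sigma^2$. Using the same weights at $y-z$ gives
$$U_B(y-z)\le U_B(y)-\langle p(y),z\rangle+\|z\|^2/(2\hat\sigma^2).$$
Exponentiating and integrating over $y$ yields $\mathbb Ee^{\langle p(Y),z\rangle}\le e^{\|z\|^2/(2\hat\sigma^2)}$ for all $z$. In particular $\mathbb Ep(Y)=0$, so $s_B=\sum_i(\mathbb EW_i-\rho_i)g_i$.

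Let $X_i=\hat\sigma^2\langle g_i,p(Y)\rangle/(\kappa C_i)$. Then $\mathbb EX_i=0$ and $\mathbb Ee^{tX_i}\le e^{t^2\lambda^2/2}$. The optimality conditions say that $W_i$ is the projection of $\rho_i+X_i$ onto $[-R,R]$. Put $l=\Lambda-1\ge1$ and apply $z_+\le e^{tz-1}/t$ with $t=l/\lambda$:
$$|\mathbb EW_i-\rho_i|\le\mathbb E(|X_i|-l\lambda)_+\le\frac{2\lambda}{el}e^{-l^2/2}\le\frac{\lambda C_{\min}}{2\Gamma_{\max}}.$$
Hence $\|s_B\|\le\lambda C_{\min}/2$ for every batch.

**Step 2: privacy.** Fix $B,d$ and take
$$\mathcal K=\Big\{\Big(\sum_{i\in B}w_ig_i,\ (\sqrt{\kappa C_i}\,w_i)_{i\in B}\Big):w\in[-R,R]^B\Big\}.$$
The law of $M(B)$ has potential $V_a$ with $a=\big(s_B,(\sqrt{\kappa C_i}\,\rho_i(B))_{i\in B}\big)$. The law of $M(B+d)$ has potential $U'=\min_{|\omega|\le R}\{V_{a(\omega)}+c(\omega)\}$, where
$$a(\omega)=\big(s_{B+d}-\omega g_d,\ (\sqrt{\kappa C_i}\,\rho_i(B+d))_{i\in B}\big),\qquad c(\omega)=\frac{\kappa C_d(\omega-\rho_d(B+d))^2}{2\hat\sigma^2}.$$
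Step 1, stability and (9) give $\|a(\omega)-a\|^2\le C_d^2\hat\sigma^2/\sigma^2$. By Lemma A.3, $V_a$ and $V_{a(\omega)}$ are $\epsilon$-comparable in both orders, with $\epsilon=jC_d^2/(2\sigma^2)$. This property passes to the minimum:

- If $\omega$ is optimal at $y$, then $U'(y+\tau z)-U'(y)\le V_{a(\omega)}(y+\tau z)-V_{a(\omega)}(y)$. So $(U',V_a)$ is $\epsilon$-comparable.
- If $\omega$ is optimal at $y+z$, then $U'(y+z)-U'(y)\ge V_{a(\omega)}(y+z)-V_{a(\omega)}(y)$. So $(V_a,U')$ is $\epsilon$-comparable.

By Lemma A.2, $M$ matches scale $\sigma$ at every order, and Lemma A.1 applies.

**Step 3: noise.** The unconstrained minimum of $J_B(y,\cdot)$ is $G(y)=\frac12(y-F(B))^\top\Sigma_B^{-1}(y-F(B))$, with $\Sigma_B$ as in (5). The function $J_B-G$ is a non-negative quadratic in $(y,w)$, so it is convex. Minimizing over the box shows that $U_B-G$ is convex.

A density proportional to a log-concave function times a Gaussian of covariance $\Sigma_B$ has covariance at most $\Sigma_B$ (Brascamp & Lieb, 1976). Therefore
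$$\nu^2\le\hat\sigma^2\big(1+\Gamma/(r\kappa)\big)\le\sigma^2(1+2x)(1+3x)\le\sigma^2(1+3x)^2.\qquad∎$$

### A.5 Proof of Theorem 3.6(a)

**The hard rule.** Let $\mathcal U$ consist of the signed coordinate vectors $\pm\mathbf e_l$ and the vectors of $\{\pm1\}^r/\sqrt r$. The data universe has two kinds of data.

- For each $u\in\mathcal U$, $k\in\{1,\dots,\Gamma\}$ and $\iota\in\{0,1\}$, there is a *block* $(u,k,\iota)$ of $k$ data with gradient $u$.
- For each block and each $v\in\mathcal U$, there is a *switch* of that block with gradient $v$.

Switches have weight $1$. A block datum has weight $\iota$ if no switch of its block is present, and weight $|\iota-\beta/\sqrt k|$ otherwise. An insertion changes only the weights of one block, by at most $\beta/\sqrt k$ each, so the rule is $\beta$-stable.

Put $H=\nu^2/\sigma^2-1$ and $h(k)=2\beta\sqrt k+\beta^2k$. The function $h$ is increasing, concave and subadditive.

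Suppose that a batch $B$ of fewer than $\Gamma$ data contains the whole block $(\mathbf e_l,k,1)$ and no switch. Inserting that block's switch with gradient $-\mathbf e_l$ moves coordinate $l$ of $F$ by $1+\beta\sqrt k$. The KL constraint on this coordinate gives
$$\Sigma_{ll}(B)\ge\sigma^2(1+h(k)).\tag{10}$$
Inserting a switch into the empty batch similarly gives $H\ge0$.

**The term $\Gamma/r$.** Let $k_0=\lfloor(\Gamma-1)/r\rfloor$, so that $\Gamma/r\le k_0+1$. If $k_0\ge1$, take one block of size $k_0$ on each axis. Then (10) gives $h(k_0)\le H$, which also holds if $k_0=0$.

**The term $A=\alpha-1$.** Choose $l$ with $\Sigma_{ll}(\emptyset)\le\nu^2$. Insert the data of a block $(\mathbf e_l,k,1)$ one at a time, and let $y_m$ be $\Sigma_{ll}/\sigma^2$ after $m$ insertions. Each insertion moves the mean by $1$. Also $y_0\le1+H$ and $y_k\ge1+h(k)$.

At order $\alpha$, (7) forces $y_m-A(y_{m+1}-y_m)\ge1$. Equivalently, $y_{m+1}-1\le(1+1/A)(y_m-1)$. Taking $k=A$ gives $h(A)\le eH$.

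**The last term.** Let $\vartheta=\min\{1,(\beta^2\sigma)^{1/3}\}$ and $k^*=\sigma\vartheta/4$. If $k^*<1$, then $h(k^*)\le h(A)\le eH$. Otherwise use the same chain with $k=\lfloor k^*\rfloor\ge k^*/2$. With $z=y_{m+1}/y_m-1$, the KL constraint reads
$$z-\log(1+z)\le(1-1/y_m)/\sigma^2 .$$
So $y_m\ge1$. For $z>0$ the left side is at least $z^2/(2+2z)$, while the right side is below $1$. Hence $z<3$, and then $z\le\sqrt{8(1-1/y_m)}/\sigma$.

Writing $w_m=\sqrt{y_m-1}$, we obtain $w_{m+1}^2\le w_m^2+\sqrt8\,w_m(1+w_m)/\sigma$, and therefore
$$1+w_{m+1}\le(1+\sqrt2/\sigma)(1+w_m).$$
Let $w=\sqrt{h(k)}\le w_k$. Since $w^2\ge2\beta\sqrt{k^*/2}\ge\vartheta^2/\sqrt2$, we have $\vartheta\le\min\{1,1.2w\}$. Thus
$$\sqrt H\ge w_0\ge(1+w)e^{-\sqrt2\vartheta/4}-1\ge w-0.36\,\vartheta(1+w)\ge w/5 .$$
In both cases $h(k^*)\le50H$.

Combining the three terms,
$$h(K)\le h(A)+h(k_0)+h(1)+4h(k^*)\le207H.$$
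This implies $1+H\ge(1+\beta\sqrt K/207)^2$. ∎

### A.6 Proof of Theorem 3.6(b)

Use the same rule and assume $\nu<\infty$. Fix $k\ge1$ with $2k+1\le\Gamma$, and put $a=\beta\sqrt k$. Draw $u\in\{\pm1\}^r/\sqrt r$ and $\omega=(x,s)\in\{\pm1\}^r\times\{\pm1\}$ uniformly and independently.

Let $B_u$ be the union of the blocks $(u,k,0)$ and $(-u,k,0)$, and let $P_u$ be the law of $M(B_u)$. Insert the switch of $(su,k,0)$ with gradient $x/\sqrt r$, and let $Y\sim Q_{u,\omega}$ be the resulting output. Unbiasedness gives
$$\mathbb E[Y\mid u,\omega]=x/\sqrt r+sau,\qquad V:=\mathbb E\|Y\|^2/r\le\nu^2+(1+a^2)/r.\tag{11}$$

**Step 1: $x$ and $s$ share one privacy budget.** Let $(\hat x,\hat s)=\mathbb E[\omega\mid Y,u]$ and $S^2=\|\hat x\|^2+\hat s^2$. The prior of $\omega$ is a product. Pinsker's inequality in each coordinate therefore shows that the posterior has KL divergence at least $S^2/2$ from the prior. Hence
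$$\mathbb ES^2\le2I(\omega;Y\mid u)\le2\,\mathbb E\,\mathfrak D_1(Q_{u,\omega}\|P_u)\le\sigma^{-2}.$$
By (11), $\mathbb E\langle\hat x,Y\rangle=\sqrt r$ and $\mathbb E[\hat s\langle u,Y\rangle]=a$. The first identity and Cauchy–Schwarz give $\mathbb E\|\hat x\|^2\ge1/V$. So $D:=V-\sigma^2\ge0$, and
$$\mathbb E\hat s^2\le\frac{D}{\sigma^2V}\le\frac D{\sigma^4},\qquad\mathbb E\Big\|\frac Y{\sqrt r}-\sigma^2\hat x\Big\|^2=V-2\sigma^2+\sigma^4\,\mathbb E\|\hat x\|^2\le D.\tag{12}$$
The second identity gives $a^2\le rV\,\mathbb E\hat s^2$, and therefore
$$D\ge\sigma^2a^2/r.\tag{13}$$

For a bound free of $r$, let $\zeta=\sqrt r\langle u,Y\rangle/\|Y\|$, with $\zeta=0$ if $Y=0$. Then $a\le\mathbb E[|\hat s||\zeta|\,\|Y\|/\sqrt r]$. Use $\|Y\|/\sqrt r\le\sigma^2S+\|Y/\sqrt r-\sigma^2\hat x\|$, Hölder's inequality, (12) and $|\hat s|\le S$ to get
$$a\le2\sqrt D\,\|\zeta\|_{L^4}\|S\|_{L^4}.\tag{14}$$
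In Steps 2 and 3 we assume $2k+1\le\sigma$.

**Step 2: $\|\zeta\|_{L^4}\le4$.** Hölder's inequality at order $\sigma\le\alpha$ shows that one insertion raises the probability $\pi$ of an event to at most $(e^{1/(2\sigma)}\pi)^{1-1/\sigma}$. Since $(1-1/\sigma)^\sigma\ge1/4$, at most $\sigma$ insertions raise it to at most $\sqrt e\,\pi^{1/4}$.

The output on the empty batch is independent of $u$. For that output, Hoeffding's inequality gives $\Pr[|\zeta|>t]\le2e^{-t^2/2}$. Applying the insertion bound for each $u$, and then Jensen's inequality, gives $\Pr[|\zeta|>t]\le2e^{-t^2/8}$ for $Y$. Integrating, $\mathbb E\zeta^4\le256$.

**Step 3: $\|S\|_{L^4}\le10/\sigma$.** Fix $u$, and let $L_\omega=dQ_{u,\omega}/dP_u$ and $\bar L=\mathbb E_\omega L_\omega$. The posterior mean equals $\mathbb E_\omega[\omega(L_\omega-1)]/\bar L$. Bessel's inequality gives $S^2\le\mathbb E_\omega(L_\omega-1)^2/\bar L^2$, so
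$$\mathbb E[S^4\mid u]=\mathbb E_{P_u}[\bar LS^4]\le\big(\mathbb E_{P_u}\bar L^{-6}\big)^{1/2}\big(\mathbb E_\omega\mathbb E_{P_u}(L_\omega-1)^8\big)^{1/2}.$$
The two constraints of order $\sigma$, and convexity in $t$, give $\mathbb E_{P_u}L_\omega^t\le\sqrt e$ for $1-\sigma\le t\le\sigma$. By Jensen's inequality, $\mathbb E_{P_u}\bar L^{-6}\le\sqrt e$. With $\ell=|\log L_\omega|$ and $\sigma\ge18$,
$$(L_\omega-1)^8\le\ell^8e^{8\ell}\le8!\,(2/\sigma)^8e^{(\sigma/2+8)\ell}\le8!\,(2/\sigma)^8\big(L_\omega^{\sigma-1}+L_\omega^{1-\sigma}\big).$$
Thus $\mathbb ES^4\le(2e\cdot8!\cdot2^8)^{1/2}\sigma^{-4}\le10^4\sigma^{-4}$.

**Conclusion.** For $k_1=\lfloor(\sigma-1)/2\rfloor\ge\sigma/3$, inequality (14) and Steps 2 and 3 give $D\ge\sigma^2\beta^2k_1/6400$. For $k_2=\lfloor(\Gamma-1)/2\rfloor\ge\max\{k_1,\Gamma/3\}$, inequality (13) gives $D\ge\sigma^2\beta^2k_2/r$. Substitute each into (11) and average the two results:
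$$\nu^2\ge\sigma^2-\frac1r+\frac{\sigma^2\beta^2k_1}{12800}+\Big(\frac{\sigma^2}2-1\Big)\frac{\beta^2k_2}r\ge\sigma^2\Big(1+10^{-5}\beta^2\Big(\sigma+\frac\Gamma r\Big)\Big)-\frac1r.\qquad∎$$
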